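# On the Minimum Width of Spectrally Normalized Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the spectral norm of every weight matrix by one is the standard way to make a network 1-Lipschitz. Such networks were recently shown to approximate every 1-Lipschitz map when their width is unrestricted. This leaves a quantitative question: *how wide must a spectrally normalized network be to remain universal?* We answer it exactly for ReLU networks, for every input dimension $d$ and output dimension $m$. The minimum width is $d+m+1$ if $d\ge2$, and $m+1$ if $d=1$. In particular, scalar functions of two or more variables need width $d+2$, one more than they need without the constraint. For $d,m\ge2$, the lower bound holds for all componentwise 1-Lipschitz activations and for GroupSort. The lower bounds hold at every depth, and orthogonal weights attain the upper bounds.

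## 1 Introduction

Networks with a guaranteed Lipschitz constant serve as critics in generative models (Miyato et al., 2018), as certified classifiers (Tsuzuku et al., 2018) and as denoisers in inverse problems (Ryu et al., 2019). The guarantee is usually obtained layer by layer, and its cost in expressivity was long unclear. Anil et al. (2019) showed that spectrally normalized ReLU networks cannot represent the absolute value. They proposed the GroupSort activation and asked whether it is universal under the spectral constraint. Goujon (2026) and Murari et al. (2026) have since proved universality, for ReLU as well as for GroupSort.

For unconstrained networks, the study of universality was followed by a study of the width it requires. A narrow unconstrained network can store its input, compute in a few spare coordinates, and rescale the result. A spectrally normalized network cannot rescale: a distance lost in one layer is never recovered. We therefore ask: *with unlimited depth, what is the least width at which spectrally normalized networks approximate every 1-Lipschitz map from $\mathbb R^d$ to $\mathbb R^m$?* For ReLU, we prove that

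$$
w_{\min}(d,m)=\begin{cases} m+1, & d=1,\\ d+m+1, & d\ge 2.\end{cases} \tag{1}
$$

Our lower bounds share one idea. If the target preserves the distance between two inputs, then all layers together may shorten that distance only slightly. We construct targets for which every narrow network must pass through a stage where it cannot make progress without shortening such distances.

**Contributions.** Our results are the following.

- We show that width $d+m+1$ always suffices (Proposition 1), and that the minimum width for scalar outputs is exactly $d+2$ when $d\ge2$ (Theorem 5).
- We show that scalar inputs are the only exception. There the minimum width is $m+1$ (Theorem 7).
- For all $d,m\ge2$, however unbalanced, we rule out width $d+m$ for every componentwise or sorting activation (Theorem 12). This completes (1), and gives the minimum width of MaxMin networks in these dimensions (Corollary 12.1).

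## 2 Related Works

**Lipschitz approximation.** Anil et al. (2019) proved universality of GroupSort networks under $\infty$-norm constraints. Neumayer et al. (2023) compared activations under operator norm constraints. Murari et al. (2025) approximated scalar functions by residual networks of width $d+3$, whose linear maps obey a blockwise constraint rather than the spectral one. The density theorems of Goujon (2026) and Murari et al. (2026) are stated for classes with unrestricted hidden dimensions. Depth is studied in *Depth Bounds for 1-Lipschitz Neural Networks* (arXiv:2612.49038).

**Minimum width.** For uniform approximation by unconstrained ReLU networks, the minimum width lies between $d+1$ and $d+m$ (Hanin and Sellke, 2017). Kidger and Lyons (2020) treated general activations. Exact values for $L^p$ approximation are due to Park et al. (2021) and Kim et al. (2024). By (1), the spectral constraint strictly increases the minimum width whenever $d\ge2$; see Table 1.

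*Table 1: Minimum universal width on a cube.*

| Networks | $d=1$ | $d\ge2,\ m=1$ | $d,m\ge2$ |
|---|---|---|---|
| Unconstrained ReLU, uniform (Hanin and Sellke) | $\le m+1$ | $d+1$ | $\le d+m$ |
| Unconstrained ReLU, $L^p$ (Kim et al.) | $\max(m,2)$ | $d$ | $\max(d,m)$ |
| Spectrally normalized ReLU (ours) | $m+1$ | $d+2$ | $d+m+1$ |
| Spectrally normalized MaxMin (ours) | $\max(m,2)$ | $\le d+2$ | $d+m+1$ |

**Geometry of contractions.** We use several classical ideas. The path $(\cos t\,x,\sin t\,f(x))$ is a form of the leapfrog motion (Alexander, 1985; Bezdek and Connelly, 2002), and we follow it by a discretized sweeping process (Moreau, 1977). Lemma 9(a) is essentially the rigidity of the simplex with flaps (Belk and Connelly, 2007; Cheng et al., 2011). Appendix A.2 uses a stress argument for tensegrities, in the manner of Connelly (1982).

For curves, we use stretching by reflections (Sallee, 1973) and removal of a shortest crimp (Arkin et al., 2004). Related decompositions of univariate functions appear in Neumayer et al. (2023) and Prach and Lampert (2023). We prove the versions that we need.

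## 3 Preliminaries

All norms are Euclidean. A map is *isometric on* $S$ if it preserves distances within $S$. For a 1-Lipschitz map $z$ on $K\subset\mathbb R^d$, put
$$E_z(x,x')=|x-x'|^2-|z(x)-z(x')|^2\ge0.$$
An *affine dependence* is a finitely supported family $(c_x)$ with $\sum c_x=0$ and $\sum c_xx=0$. Expanding the squares gives
$$\sum_{x,x'}c_xc_{x'}E_z(x,x')=2\Big|\sum_xc_xz(x)\Big|^2. \tag{2}$$
This identity has two standard consequences.

- **(I1)** If $z$ is isometric on $S$, then it agrees with an affine isometry on $K\cap\operatorname{conv}S$.
- **(I2)** Suppose $z$ agrees with an affine isometry $T$ at $d+1$ affinely independent points, and preserves their distances to $x$. Then $z(x)=T(x)$.

### 3.1 Networks

A *network* is a map $A_L\circ\sigma_L\circ\cdots\circ\sigma_1\circ A_0$, where the $A_\ell$ are affine with linear parts of spectral norm at most one. Its *width* is its largest hidden dimension. MaxMin, or GroupSort with groups of two, sorts disjoint pairs of coordinates. An unpaired coordinate is left unchanged.

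Width $w$ is *universal* if, for every compact $K\subset\mathbb R^d$, every 1-Lipschitz $f:K\to\mathbb R^m$ is a uniform limit of networks of width at most $w$. By Kirszbraun's extension theorem and rescaling, it is equivalent to require this only for $K=[0,1]^d$. We write $w_{\min}(d,m)$ for the least universal width with ReLU.

### 3.2 Moves and Configurations

Given a unit vector $u$ and a 1-Lipschitz $\sigma:\mathbb R\to\mathbb R$, the associated *ridge map* is
$$p\mapsto p+\big(\sigma(\langle u,p\rangle)-\langle u,p\rangle\big)u.$$
It is a *cut* if $\sigma(s)=\max(s,\beta)$, a *fold* if $\sigma(s)=\beta+|s-\beta|$, and a *squeeze* if $\sigma(s)=cs$ with $0\le c\le1$. On a bounded set, one ReLU layer between orthogonal matrices performs any cut, since large biases deactivate the other nonlinearities. Likewise, one MaxMin layer performs any fold.

Conversely, let $w\ge\max(d,m)$, and pad all layers of a network of width at most $w$ with zeros. The network becomes a sequence of *moves* on $\mathbb R^w$, each an isometry or a ridge map. Indeed, the singular value decomposition writes an affine layer as isometries and squeezes. A ReLU layer is a product of cuts, any componentwise 1-Lipschitz activation is a product of ridge maps, and GroupSort is a product of folds.

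Fix a target $f:K\to\mathbb R^m$. A *configuration* is a 1-Lipschitz map $z:K\to\mathbb R^w$, taken up to translation. Configurations form a compact space under uniform convergence. The *states* of a network are the configurations obtained from the inclusion $K\subset\mathbb R^w$ by applying its moves in turn.

The *loss* of a pair in a move is the decrease of its squared distance. For a ridge map, with $s(x)=\langle u,z(x)\rangle$,
$$\operatorname{loss}(x,x')=(s(x)-s(x'))^2-\big(\sigma(s(x))-\sigma(s(x'))\big)^2. \tag{3}$$
A pair is *tight* if $|f(x)-f(x')|=|x-x'|$. A configuration is *admissible* if $|z(x)-z(x')|\ge|f(x)-f(x')|$ for all pairs.

Suppose that networks $F_n$ converge uniformly to $f$. Moves never increase distances, so the total loss of each tight pair in $F_n$ tends to zero. For the same reason, every *limit state*, meaning a subsequential limit as $n\to\infty$ of states of $F_n$, is admissible. Throughout, $D=\operatorname{diam}K$.

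## 4 On Scalar Outputs and Scalar Inputs

In this section we determine $w_{\min}$ when $m=1$ or $d=1$. We begin with an upper bound and a principle for lower bounds, both valid in all dimensions.

**Proposition 1.** *Width $d+m+1$ is universal for ReLU and for MaxMin.*

*Proof.* Translate $K$ and $f(K)$ into the nonnegative orthants. Let $\psi(x)=(|x|^2-|f(x)|^2)/2$. For $v>0$ and $0\le t\le\pi/2$, define
$$p_t(x)=\Big(\cos t\;x,\ \sin t\;f(x),\ \frac{\psi(x)}v+\frac{v\sin^2t}{2}\Big)\in\mathbb R^{d+m+1}.$$
Direct calculation gives
$$\langle\dot p_t(x),\,p_t(x')-p_t(x)\rangle=\tfrac12\sin t\cos t\,\big(|x-x'|^2-|f(x)-f(x')|^2\big)\ge0.$$
By the translation, also $\langle\dot p_t(x),\dot p_s(x')\rangle\ge0$. Hence the half-space
$$H_{t,x}=\{q:\langle\dot p_t(x),q-p_t(x)\rangle\ge0\}$$
contains $p_s(K)$ for all $s\ge t$.

Take a finite $\varepsilon$-net $S$ of $K$, and let $t_k=k\pi/(2n)$. The network first sends $x$ to $(x,0,0)$. In rounds $k=0,\dots,n$, it applies the cuts, or the folds, onto $H_{t_k,x}$ for all $x\in S$, in any order. It skips those with $\dot p_{t_k}(x)=0$. It then outputs the middle $m$ coordinates. Each cut or fold is 1-Lipschitz, maps into its half-space, and fixes that half-space pointwise.

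Fix $x\in S$ and write $p_k=p_{t_k}(x)$. Let $q_k$ be the position of $x$ just after the move for $H_{t_k,x}$, and put $e_k=|q_k-p_k|$. Then $e_0\le|\psi(x)|/v$. All moves in rounds $k$ and $k+1$ fix $p_{k+1}$, and $q_k\in H_{t_k,x}$. Taylor's formula therefore gives
$$e_{k+1}^2\le|q_k-p_{k+1}|^2\le e_k^2+\frac{C_v}{n^2}(1+e_k^2),$$
with $C_v$ independent of $n$ and $x$. Thus $1+e_n^2\le(1+e_0^2)\exp(C_v/n)$. Choosing first $v$ and then $n$ large makes $e_n\le\varepsilon$. The remaining moves fix $p_n$, so the error is at most $\varepsilon$ on $S$ and at most $3\varepsilon$ on $K$. ∎

Call a pair $(a,b)$ *stiff* at $z$ if there are a neighborhood of $z$, a finite set $\mathcal P$ of tight pairs and a constant $C$ such that
$$\operatorname{loss}(a,b)\le C\sum_{(x,x')\in\mathcal P}\operatorname{loss}(x,x')$$
for every allowed move applied to a configuration in that neighborhood. This is an open condition on $z$. In the lower bounds of this section, the allowed moves are isometries, cuts and squeezes.

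**Proposition 2.** *Let $F_n\to f$, and select a stretch of consecutive moves in each $F_n$. Suppose $(a,b)$ is stiff at every subsequential limit of states to which these moves are applied. Then the total loss of $(a,b)$ over the stretch tends to zero.*

*Proof.* These limits form a compact set, which is covered by finitely many open neighborhoods from the definition of stiffness. For large $n$, all the states in question lie in their union. Sum the inequalities over the stretch, and recall that the total loss of each tight pair tends to zero. ∎

A *tight graph* is a finite connected graph with vertex set $V\subset K$ whose edges are tight pairs. The *star* of a vertex consists of the vertex and its neighbors. A vertex is *pinned* at $z$ if no supporting hyperplane of $z(V)$ contains the image of its star. Hyperplanes containing all of $z(V)$ count as supporting.

**Lemma 3.** *Fix a tight graph.*

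*(i) If ReLU networks $F_n$ converge to $f$, the largest loss of a pair of vertices in a single move tends to zero.*

*(ii) Two vertices that are pinned at $z$ form a stiff pair at $z$.*

*Proof.* Let $\ell$ be the sum of the edge losses in a move. For a squeeze, (3) and Cauchy–Schwarz along a path bound the loss of any two vertices by $|V|\ell$. It remains to treat cuts.

Put $\delta(x)=\max(\beta-s(x),0)$, and write $\Delta s,\Delta\delta$ for differences across a pair. By (3),
$$|\Delta\delta|^2\le|\Delta s|\,|\Delta\delta|\le\operatorname{loss}\le2D|\Delta\delta|.$$
Hence $|\Delta\delta|\le|V|\sqrt\ell$ for any two vertices, which proves (i).

Let $a$ be pinned. For each unit vector $u$, either some vertex $x$ has $s(x)<s(a)$, or some neighbor $x$ of $a$ has $s(x)>s(a)$. By compactness of the sphere, one of these holds with a margin $c>0$, uniformly in $u$ and in a neighborhood of $z$.

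Suppose $\delta(a)>0$. In the first case $\delta(x)-\delta(a)\ge c$, so $\ell\ge(c/|V|)^2$. In the second case $\ell\ge c\min(\delta(a),c)$. Thus either $\ell\ge(c/|V|)^2$ or $\delta(a)\le\ell/c$. The same holds for a pinned vertex $b$. Since
$$\operatorname{loss}(a,b)\le\min\{D^2,\ 2D\max(\delta(a),\delta(b))\},$$
(ii) follows. ∎

We next build a scalar target whose domain cannot begin to bend without changing the distance between two points at which it bends.

**Lemma 4.** *For $d\ge2$, there are a $d$-simplex $K$, a 1-Lipschitz $f:K\to\mathbb R$, a tight graph containing the corners of $K$, and a set of its vertices, called inner, with the following properties.*

*(i) Each inner vertex is interior to the convex hull of its neighbors.*

*(ii) Let $z:K\to\mathbb R^{d+1}$ be admissible, and let $\operatorname{Bent}(z)$ be the set of inner vertices on whose stars $z$ is not isometric. If $z$ is isometric on $\operatorname{Bent}(z)$, then it is isometric on $K$.*

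*Proof. Step 1 (The target).* Choose $2d+1$ *hubs* in the interior of a simplex $K$, with no three of the hubs and corners collinear. Draw a segment from each hub to every other hub and to every corner.

Center disjoint small *positive* balls at the corners, the hubs and the crossings of segments. Each of them should meet only the segments through its center. Divide each remaining piece of a segment into an odd number of very short intervals. Use these as diameters of balls that are alternately *negative* and positive, starting with a negative one. With small enough radii, two balls meet only if they are consecutive along a segment, and then they are tangent and of opposite signs. All balls other than those at the corners lie in the interior of $K$.

We perturb this arrangement so that any $d+1$ centers are affinely independent. First perturb the positive balls, giving them distinct radii and centers in general position. Each negative ball must touch exactly two positive balls. The centers of balls externally tangent to both form a sheet of a hyperboloid that passes near the old center. Every hyperplane meets this sheet in a nowhere dense subset. We can therefore choose the negative centers one at a time, keeping general position. Replace $K$ by the simplex spanned by the new corners.

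On a ball with center $c$ and radius $r$, let $f(x)=\pm(r-|x-c|)$ according to its sign. Let $f=0$ elsewhere. This function is 1-Lipschitz, and centers of tangent balls form tight pairs, which we take as edges. The inner vertices are the centers other than the corners. To each of them we attach the leaves $c\pm(r/2)e_j$ for $j=1,\dots,d$. These edges are tight too, and they ensure (i).

Each original segment gives a path of centers, which we call a *route*. Routes with a common end share no other vertex.

*Step 2 (Rigid parts).* Let $z$ be as in (ii), and call the inner vertices outside $\operatorname{Bent}(z)$ *flat*. By (I1), $z$ is an affine isometry on the convex hull of the star of a flat vertex. For adjacent flat vertices, the midpoint of their edge is interior to both hulls, so the two isometries coincide. Each connected component $\Gamma$ of flat vertices thus has one isometry $T_\Gamma$ that agrees with $z$ on all its stars.

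Walk along a route from an end $v$, and stop at the first subsequent vertex $a$ that is bent or is the other end. Either $v$ and $a$ are adjacent, or the vertices between them lie in one component. In both cases
$$|z(v)-z(a)|=|v-a|. \tag{4}$$

*Step 3 (The corners).* Suppose first that some component $\Gamma$ contains $d+1$ hubs. Consider the routes from a corner $v$ to these hubs. If one of them has no bent vertex, then $z(v)=T_\Gamma(v)$. Otherwise, take on each route the bent vertex closest to the hub. At these $d+1$ vertices $z=T_\Gamma$, so (I2) gives $z=T_\Gamma$ on all of $\operatorname{Bent}(z)$. Now (4) and (I2) again give $z(v)=T_\Gamma(v)$.

Suppose instead that every component contains at most $d$ hubs. Extend the restriction of $z$ to $\operatorname{Bent}(z)$ to an affine isometry $T$ on $\mathbb R^d$. A flat hub has $d+1$ routes to hubs outside its component, and each of them contains a bent vertex. By (4) and (I2), $z=T$ at that hub. So $z=T$ at all hubs and all bent vertices. Applying (4) and (I2) to $d+1$ routes from a corner gives $z=T$ there as well.

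In either case $z$ is isometric on the corners, and hence on $K$ by (I1). ∎

**Theorem 5.** *For $d\ge2$, $w_{\min}(d,1)=d+2$.*

*Proof.* Proposition 1 gives the upper bound. Suppose ReLU networks $F_n$ of width at most $d+1$ converge to the target of Lemma 4. Let $\Theta(z)$ be the maximum of $E_z$ over pairs of corners. By (I1) and compactness, configurations with small $\Theta$ are uniformly close to affine isometries. Also $\Theta(f)>0$, since a triangle does not embed isometrically in a line.

We claim that there is $\tau_0\in(0,\Theta(f))$ such that every bent vertex is pinned whenever $z$ is admissible and $\Theta(z)\le\tau_0$. Suppose that the image of the star of an inner vertex $v$ lies in a hyperplane. For the neighbors $x$ of $v$, put $y_x=z(x)-z(v)$. These vectors lie in a $d$-dimensional space and are close to an isometric copy of the vectors $x-v$. By Lemma 4(i), for small $\tau_0$ there are weights $\mu_x>0$ with $\sum\mu_xy_x=0$.

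Since $|y_x|=|x-v|$ and $z$ is 1-Lipschitz, we have $\langle y_x,y_{x'}\rangle\ge\langle x-v,x'-v\rangle$. Consequently
$$0=\Big|\sum\mu_xy_x\Big|^2\ge\Big|\sum\mu_x(x-v)\Big|^2\ge0.$$
All the inequalities between inner products are therefore equalities, and $v$ is not bent. This proves the claim.

For rational $t\in(0,\tau_0)$, consider the first state of $F_n$ with $\Theta\ge t$. Along a diagonal subsequence, these states converge to admissible configurations $z_t$, and $\Theta(z_t)=t$ by Lemma 3(i). Distances in $z_t$ are nonincreasing in $t$, so the finite set $\operatorname{Bent}(z_t)$ is nondecreasing in $t$. Choose a rational $\tau>0$ such that this set is the same for all $t\le\tau$.

By Lemma 4(ii), it contains vertices $a,b$ with $E_{z_\tau}(a,b)>0$. Since $E_{z_t}\to0$ as $t\to0$, there is $t<\tau$ with $E_{z_t}(a,b)<E_{z_\tau}(a,b)$. Consider the stretch from the first state with $\Theta\ge t$ to the first with $\Theta\ge\tau$. Each of its limit states has $\Theta\le\tau$, and has $a$ and $b$ bent. By the claim and Lemma 3(ii), the pair $(a,b)$ is stiff there. Its loss over the stretch has a positive limit, which contradicts Proposition 2. ∎

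A line has no room for the disjoint routes of Lemma 4, and for $d=1$ the answer changes. For $r>0$, define the *crimp* $Z_r(s)$ to be $s$ for $s\le0$, $-s$ for $0\le s\le r$, and $s-2r$ for $s\ge r$.

**Lemma 6.** *On bounded sets, the maps $(s,0)\mapsto(|s|,0)$ and $(s,0)\mapsto(-Z_r(s),0)$ are uniform limits of products of cuts in $\mathbb R^2$.*

*Proof.* Let $\theta=\pi/n$ with $n\ge3$. Let $H_k$ be the half-plane of points with polar angle in $[-k\theta,\pi-k\theta]$. Cutting onto $H_1,\dots,H_n$ fixes the positive half-axis. Each cut turns the image of the negative half-axis by $\theta$ and scales it by $\cos\theta$. Since $\cos^n(\pi/n)\to1$, this gives the first map.

For the second, follow each cut onto $H_k$ by the cut onto $H_k'=(r,0)-H_k$. All these half-planes contain $[0,r]\times\{0\}$. After $k$ rounds, the left ray leaves the origin at angle $\pi-k\theta$, and the right ray leaves $(r,0)$ at angle $-k\theta$. Indeed, $H_k$ contains the right ray of round $k-1$, and $H'_k$ contains the left ray of round $k$, so each cut moves only its own ray. After $n$ rounds, both rays are reversed and scaled by $\cos^n(\pi/n)$. ∎

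**Theorem 7.** *For every $m\ge1$, $w_{\min}(1,m)=m+1$.*

*Proof.* For the upper bound, we may take $K$ to be an interval and $f$ a *chain*, meaning a piecewise linear curve of unit speed. Chains are dense, because two points at distance at most $h$ can be joined by a two-segment path of length exactly $h$.

*Upper bound for $m=1$.* We use induction on the number of monotone pieces, and consider a shortest piece. If it is an end piece, then $f$ factors through the fold that maps it into its neighbor. Otherwise, translate it to $[0,r]$. Both neighbors have length at least $r$, so the formulas $f_1(y)=f(y)$ for $y\le0$ and $f_1(y)=f(y+2r)$ for $y\ge-r$ agree on their overlap. They define a chain with fewer pieces, and $f=f_1\circ Z_r$. Lemma 6 completes the induction at width two.

*Upper bound for $m\ge2$.* Perturb $f$ so that consecutive segments never have opposite directions. Let $\mathcal Z$ be the set of chains $z$ in $\mathbb R^m$, with the breakpoints of $f$, such that $f$ is a uniform limit of images of $z$ under products of folds and isometries of $\mathbb R^m$. This set contains $f$ and is compact up to translation. Choose $z\in\mathcal Z$ with endpoints as far apart as possible.

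Take a line through the endpoints, and suppose $z$ leaves it. Let $v$ be a breakpoint whose image is farthest from the line, at distance $h>0$. Consider the hyperplane through $z(v)$ perpendicular to the shortest segment from $z(v)$ to the line. It supports the chain and is at distance $h$ from both endpoints. Reflect the part of the chain after $v$ in this hyperplane. A fold undoes the reflection, so the new chain belongs to $\mathcal Z$. Its squared endpoint distance is larger by $4h^2$, a contradiction.

Thus $z$ lies on a line. It never reverses direction, since otherwise $f$ would. So $z$ is an isometric embedding, and $f$ is a limit of products of folds and isometries of $\mathbb R^m$ applied to a straight segment. By Lemma 6, cuts approximate each fold using one extra coordinate.

*Lower bound.* Let $f:[0,4m]\to\mathbb R^m$ travel at unit speed from the origin to each of $\pm e_1,\dots,\pm e_m$ and back. Take the path on the integers as the tight graph, and let $w=m$. The image of every edge contains the origin, which is interior to the convex hull of the image of $f$. So all vertices are pinned at every configuration congruent to $f$.

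Let $\Theta'(z)$ be the maximum of $|z(a)-z(b)|^2-|f(a)-f(b)|^2$ over pairs of vertices. By Lemma 3(ii) and compactness, there is a small $\tau>0$ such that all these pairs are stiff at every admissible $z$ with $\Theta'(z)\le\tau$. Suppose $F_n\to f$, and take the stretch from the first state with $\Theta'\le\tau$ to the output. By Lemma 3(i), $\Theta'$ falls by $\tau-o(1)$ over it. This contradicts Proposition 2. ∎

***Remark 7.1*** *(Folds and cuts).* The proof also shows that MaxMin has minimum width $\max(m,2)$ when $d=1$. For $m=1$, approximate the curve in $\mathbb R^2$ and project. Smaller widths give either affine maps or images in a proper affine subspace. Thus Lemma 3 does not extend to folds, which can move a pinned vertex without shortening any edge.

## 5 Discussion on Generalization

We now turn to $d,m\ge2$, where the obstruction does not depend on the activation. In this section all ridge maps are allowed moves. A hyperplane *splits* a pair if the two images lie strictly on opposite sides of it.

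**Lemma 8.** *If every hyperplane meeting the segment $[z(a),z(b)]$ splits a tight pair, then $(a,b)$ is stiff at $z$.*

*Proof.* By compactness, there are finitely many tight pairs and $c>0$ with the following property. For all configurations near $z$, all $u$, and all $s$ between $s(a)$ and $s(b)$, the projection of one of these pairs spans an interval containing the *window* $[s-c,s+c]$. Let $\ell$ be the sum of their losses.

For an interval $I=[s,s']$, put $\delta_\pm(I)=(s'-s)\pm(\sigma(s')-\sigma(s))$. These quantities are nonnegative and additive, and their sum is $2|I|$. By (3), a pair spanning $I$ has loss $\delta_+(I)\delta_-(I)$. So on each window, one of $\delta_\pm$ is at most $\ell/(2c)$.

Cover the interval of $(a,b)$ by at most $D/c+1$ windows, with consecutive overlaps of length at least $c$. If $\ell<2c^2$, the small quantity has the same sign on consecutive windows, since otherwise $\delta_++\delta_-<2c$ on their overlap. Hence $\operatorname{loss}(a,b)\le2D(D/c+1)\ell/(2c)$. If $\ell\ge2c^2$, use $\operatorname{loss}(a,b)\le D^2$. ∎

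**Lemma 9.** *Let $k\ge2$. Let $P$ be the nearest-point projection onto a $k$-simplex $\Sigma\subset\mathbb R^k$, and let $B$ be a compact convex neighborhood of $\Sigma$. Take $g=2P-\mathrm{id}$ as the target on $B$, and put $\gamma(x)=(x,g(x))\in\mathbb R^{2k}$.*

*(a) Every admissible configuration has the form*
$$z(x)=z_0+Ux+Wg(x),\qquad U^\top U=(1-\lambda)I,\quad W^\top W=\lambda I,\quad U^\top W=0, \tag{5}$$
*for some $\lambda\in[0,1]$.*

*(b) An affine function of $\gamma(x)$ that takes both signs on $B$ takes both signs on a tight pair.*

*(c) If $x$ is interior to $\Sigma$, then $\gamma(x)$ is interior to $\operatorname{conv}\gamma(B)$. Moreover, the image under $\gamma$ of any neighborhood of a vertex of $\Sigma$ affinely spans $\mathbb R^{2k}$.*

*Proof.* Write $x=p+q$ with $p=Px$, so that $g(x)=p-q$. Let $F_0,\dots,F_k$ be the facets and $\nu_i$ their outer unit normals. Up to scale, the normals satisfy exactly one linear relation, and its coefficients are all positive. The convex *pieces*
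$$B_I=B\cap\Big(\big(\Sigma\cap\textstyle\bigcap_{i\in I}F_i\big)+\operatorname{cone}\{\nu_i:i\in I\}\Big),\qquad I\subsetneq\{0,\dots,k\},$$
cover $B$. Within a piece, differences of $p$ are orthogonal to differences of $q$, so all pairs are tight.

(a) The map $z$ is an affine isometry on each piece. Let $M$ be its linear part on $\Sigma$, and write $z(p+s\nu_i)=z(p)+s\nu_i'$ on $B_{\{i\}}$. On $B_I$ we then have $z(p+\sum s_i\nu_i)=z(p)+\sum s_i\nu_i'$.

As $k\ge2$, every $B_{\{i,j\}}$ is a piece, so $\langle\nu_i',\nu_j'\rangle=\langle\nu_i,\nu_j\rangle$. Hence $\nu_i'=N\nu_i$ for a linear isometry $N$, and $z=z_0+Mp+Nq$. Since $\nu_i'$ is orthogonal to $z(F_i)$, each $\nu_i$ is an eigenvector of $M^\top N$. The relation among the normals forces all the eigenvalues to agree, say $M^\top N=(1-2\lambda)I$. Take $U=(M+N)/2$ and $W=(M-N)/2$.

(b) Write the function as $\varphi(p+q)=\alpha(p)+\langle\beta,q\rangle$ with $\alpha$ affine, and suppose it takes both signs on no piece. We may assume $\alpha\ge0$ on $\Sigma$. We show that $\varphi\ge0$ on $B$.

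Suppose $\varphi(p+q)<0$ with $p+q\in B_I$. Then $\alpha(p)=0$, and $\langle\beta,\nu_i\rangle<0$ for some $i\in I$. So $\varphi$ is negative somewhere on $B_{\{i\}}$, which forces $\alpha=0$ on $F_i$. The relation among the normals gives $j$ with $\langle\beta,\nu_j\rangle>0$. For $p'\in F_i\cap F_j$ and small $\varepsilon>0$, the points $p'+\varepsilon\nu_i$ and $p'+\varepsilon\nu_j$ lie in one piece and have opposite signs, a contradiction.

(c) If $\varphi\ge0$ on $B$ and $\varphi$ vanishes at an interior point of $\Sigma$, then $\alpha=0$. It follows that $\langle\beta,\nu_i\rangle\ge0$ for all $i$, so $\beta=0$. This proves the first statement. The second holds because $\Sigma$ and the normal cone at a vertex both have dimension $k$. ∎

Lemma 8 will be applied to a pair that is not tight and whose two points are both interior in the sense of (c). To obtain one, we join two simplices. Let $\Sigma=\operatorname{conv}(0,e_1,\dots,e_k)$ and $p_\perp=(p_2,\dots,p_k)$. Define
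$$\Phi(p)=\max\Big\{0,-p_1,\dots,-p_k,\ \sum_ip_i-1\Big\}\quad\text{if }|p_\perp|\le2(1-p_1),$$
and $\Phi=+\infty$ elsewhere. Every $x$ is uniquely $p+q$ with $q\in\partial\Phi(p)$. From now on, $g(x)=p-q$. This is the reflected proximal map of $\Phi$, and it is 1-Lipschitz on $\mathbb R^k$. For small $\rho\in(0,1]$ and large $L\ge2$, it has three properties.

- **(G1)** Within distance $\rho$ of $\Sigma$, $g=2P-\mathrm{id}$. Indeed, $\Phi$ vanishes on $\Sigma$ and $\Phi\ge\rho\operatorname{dist}(\cdot,\Sigma)$, so $x-Px\in\partial\Phi(Px)$.
- **(G2)** Within distance $\rho$ of $-\Sigma$, $g(x)=g(-x)$. Indeed, near the origin $\Phi$ is the support function of $-\Sigma$, so $q$ is the projection of $x$ onto $-\Sigma$.
- **(G3)** Suppose either that $x_\perp=0$ and $|x_1|\ge1$, or that $|x_\perp|\le2$ and $|x_1|\ge L$. If $x_1>0$, then $p=e_1$ and $g(x)=2e_1-x$. If $x_1<0$, then $q=-e_1$ and $g(x)=x+2e_1$.

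A *gadget* is a set $G=B\cup B'\cup J$ with target $g$. Here $B$ and $B'$ are compact convex neighborhoods of $\Sigma$ and $-\Sigma$, within distance $\rho$ of them, and $J\supset[-e_1,e_1]$ is a segment of the first axis. We call $B\cup B'$ the *body*, and the two parts of $J$ with $|x_1|\ge1$ the *arms*. Let $a$ be the centroid of $\Sigma$ and $b=-a$. Then $g(a)=g(b)$.

**Lemma 10.** *Parts (a) and (b) of Lemma 9 hold on $G$. If $z$ is admissible, then every hyperplane meeting $[z(a),z(b)]$ either contains $z(G)$ or splits a tight pair.*

*Proof.* By (G1) and (G2), Lemma 9 applies to $B$ and to $B'$. They share a neighborhood of the origin, on which $\gamma$ affinely spans $\mathbb R^{2k}$, so the two representations (5) agree. Each arm is tight by (G3). Thus $z$ and $\gamma$ are affine along it, and (5) extends from its initial part, which lies in the body.

Let $\varphi$ be an affine function of $\gamma$ that takes both signs on no tight pair. It has a weak sign on each of $B$ and $B'$. If these signs are opposite, $\varphi$ vanishes on the overlap and hence identically. So we may assume $\varphi\ge0$ on the body. If $\varphi$ were negative somewhere on an arm, it would be nonpositive on that arm. It would then vanish on the initial part, and so on the whole arm. Hence $\varphi\ge0$ on $G$, which proves (b).

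Finally, $[\gamma(a),\gamma(b)]$ is interior to $\operatorname{conv}\gamma(G)$ by Lemma 9(c). By (5), the equation of a hyperplane meeting $[z(a),z(b)]$ pulls back to an affine function of $\gamma$ that vanishes somewhere on this segment. It is therefore zero or takes both signs on $G$. ∎

A target $f$ *contains a gadget* if it restricts to a copy of $(G,g)$, up to isometric embeddings of domain and range and a common scaling. For copies $G_i$ with marked points $a_i,b_i$, set
$$\lambda_i(z)=1-\frac{|z(a_i)-z(b_i)|^2}{|a_i-b_i|^2}.$$
This equals $0$ at the inclusion and $1$ at $f$. For admissible $z$, it is the parameter $\lambda$ of (5).

**Lemma 11.** *Let $G_1,\dots,G_r$ be gadgets contained in $f$, and let $0<\tau<1$. Suppose that whenever $z:K\to\mathbb R^w$ is admissible and $\lambda_i(z)=\max_j\lambda_j(z)=\tau$, every hyperplane containing $z(G_i)$ splits a tight pair. Then $f$ is not a limit of products of moves on $\mathbb R^w$.*

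*Proof.* Suppose $F_n\to f$. We first show that the largest change of any $\lambda_j$ in a single move tends to zero. Otherwise, Arzelà–Ascoli gives an admissible $z$ and a ridge map that preserves all tight pairs but shortens some $(a_j,b_j)$. By Lemma 10, every level strictly between $s(a_j)$ and $s(b_j)$ is interior to the interval of a tight pair, on which $\sigma$ is an isometry. So $\sigma$ has locally constant slope $\pm1$ between these levels. It therefore does not shorten $(a_j,b_j)$, a contradiction.

Passing to a subsequence, assume that a fixed $\lambda_i$ is the first to reach $\tau$. By the hypothesis and Lemmas 8 and 10, the pair $(a_i,b_i)$ is stiff at every admissible $z$ with $\lambda_i=\max_j\lambda_j=\tau$. By compactness, for some $\eta\in(0,\tau)$ it is stiff at every admissible $z$ with $\tau-\eta\le\lambda_i\le\max_j\lambda_j\le\tau$.

Take the stretch from the first state with $\lambda_i\ge\tau-\eta$ to the first with $\lambda_i\ge\tau$. Over it, $\lambda_i$ grows by $\eta-o(1)$. This contradicts Proposition 2. ∎

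**Theorem 12.** *For all $d,m\ge2$, there is a 1-Lipschitz map from a compact subset of $\mathbb R^d$ to $\mathbb R^m$ that is not a uniform limit of networks of width at most $d+m$. This holds even if each layer may use GroupSort or arbitrary componentwise 1-Lipschitz activations.*

*Proof.* Apply Lemma 11 with $w=d+m$ and $k=\min(d,m)$. A gadget occupies only $2k$ dimensions, so the target must supply tight pairs across the remaining $|d-m|$. Appendix A.1 constructs such a target and verifies the hypothesis for $m\ge d$, with $\tau$ near $1$. Appendix A.2 does so for $d>m$, with $\tau$ near $0$. ∎

**Corollary 12.1.** *Formula (1) holds for all $d,m\ge1$. For $d,m\ge2$, the minimum universal width of MaxMin networks is also $d+m+1$.*

*Proof.* Combine Proposition 1 with Theorems 5, 7 and 12. ∎

***Remark 12.1*** *(Other errors and constraints).* For 1-Lipschitz maps on a cube, $L^p$ convergence is equivalent to uniform convergence. So (1) also holds in $L^p$ for every $p\ge1$, whereas the two answers differ for unconstrained networks. Our upper bounds use only matrices with orthonormal rows or columns, so requiring such matrices does not change (1) either.

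## 6 Conclusion

We have determined the minimum width of spectrally normalized ReLU networks for every pair of dimensions. When both dimensions are at least two, neither sorting nor learnable componentwise activations can lower it. Two questions remain open. For MaxMin networks with scalar output and $d\ge2$, we prove only the upper bound $d+2$, because Lemma 3 fails for folds. Also, our lower bounds rely on compactness, and give no explicit value for the error that narrower networks must incur.

## A Appendix

### A.1 Proof of Theorem 12 for $m\ge d$

*Step 1 (The target).* Let $k=d$. Choose $o_*$ just outside the center of the facet $\sum x_i=1$ of $\Sigma$, at distance less than $\rho$, so that $a_*=g(o_*)$ is interior to $\Sigma$. Take a ball $\Omega$ whose boundary passes through $o_*$ with the same outer normal as this facet. Choose its radius $R$ so large that $\pm\Sigma$ lie in its interior. Let $B,B'$ be the closed $\rho$-neighborhoods of $\pm\Sigma$ intersected with $\Omega$, and let $G=B\cup B'$.

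By Lemma 9(c), for small $r>0$ we have
$$\{(\xi,\eta):|\xi-a_*|\le2r,\ |\eta-a_*|\le2r\}\subset\operatorname{conv}\gamma(G). \tag{6}$$
We also take $r$ so small that the $r$-ball about $o_*$ is within distance $\rho$ of $\Sigma$, and $g$ is a single reflection on it.

Choose distinct points $o_1^+,\dots,o_{m-d}^+\in\partial\Omega$ in the interior of this ball. For small $t>0$, choose $o_j^-\in\partial\Omega$ in the same ball with
$$\big((1+t/R)^2-1\big)\,|o_j^+-o_j^-|^2=4t^2. \tag{7}$$
This is possible because $d\ge2$ and the required distance tends to zero with $t$. Let $x_j^\pm$ be the point at distance $t$ from $o_j^\pm$ along the outer normal of $\Omega$. On $K=G\cup\{x_j^\pm\}$, define
$$f=(g,0)\ \text{ on }G,\qquad f(x_j^\pm)=\big(g(o_j^\pm),\pm te_j\big)\in\mathbb R^d\times\mathbb R^{m-d}.$$

We check that $f$ is 1-Lipschitz. For $x\in G\subset\Omega$, we have $|x_j^\pm-x|^2\ge|o_j^\pm-x|^2+t^2$, which suffices. The pairs $(o_j^\pm,x_j^\pm)$ are tight, and so are the pairs $(x_j^+,x_j^-)$, by (7). For new points with different indices and base points $o,o'$, it suffices that $(1+t/R)^2|o-o'|^2\ge|o-o'|^2+2t^2$. This holds for small $t$. We fix such a $t$.

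*Step 2 (Passing to a limit).* Suppose the hypothesis of Lemma 11 fails for a sequence $\tau_n\uparrow1$. We obtain admissible $z_n$ with parameter $\tau_n$, and hyperplanes containing $z_n(G)$ that split no tight pair. Let $u_n$ be their unit normals. Pass to a subsequence such that, in the notation of (5),
$$\frac{U_n}{\sqrt{1-\tau_n}}\to X,\qquad W_n\to Y,\qquad u_n\to u,\qquad z_n(x_j^\pm)-z_n(o_j^\pm)\to v_j^\pm.$$
The $2d$ columns of $X$ and $Y$ are orthonormal and orthogonal to $u$. Also $|v_j^\pm|=t$. Since $(x_j^+,x_j^-)$ is never split,
$$\langle u,v_j^+\rangle\langle u,v_j^-\rangle\ge0. \tag{8}$$

*Step 3 (Counting dimensions).* Fix one new point, with base point $o$, and let $v_n\to v$ be the corresponding difference vectors. Admissibility of its pair with $x\in G$ gives
$$2\langle v_n,z_n(x)-z_n(o)\rangle\le|z_n(x)-z_n(o)|^2-|g(x)-g(o)|^2\le(1-\tau_n)D^2.$$
The left side is affine in $\gamma(x)$. Hence, for all $(\xi,\eta)$ in the set (6),
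$$2\big\langle v_n,\ U_n(\xi-o)+W_n(\eta-g(o))\big\rangle\le(1-\tau_n)D^2.$$
Letting $n\to\infty$, with $\eta$ ranging over a neighborhood of $g(o)$, gives $Y^\top v=0$. Taking $\eta=g(o)$ and dividing by $\sqrt{1-\tau_n}$ gives
$$\langle v,X\zeta\rangle\le0\quad\text{whenever }|\zeta-(a_*-o_*)|\le r. \tag{9}$$

Since $Y^\top v=0$ for every new point, admissibility of pairs of new points yields $|v_j^+-v_j^-|\ge2t$. It also yields $|v-v'|\ge\sqrt2\,t$ for vectors with different indices. Thus $v_j^-=-v_j^+$, and the vectors $v_j^+$ are mutually orthogonal. Applying (9) to both signs gives $X^\top v_j^+=0$, and (8) gives $\langle u,v_j^+\rangle=0$.

The columns of $X$ and $Y$, the vectors $v_j^+$ and $u$ are now $2d+(m-d)+1$ nonzero orthogonal vectors in $\mathbb R^{d+m}$. This is impossible. ∎

### A.2 Proof of Theorem 12 for $d>m$

*Step 1 (A frame).* Here $d\ge3$. We can therefore choose points $p_j^\pm$ within a small distance $\varepsilon$ of $\pm e_j$ so that the $d$ segments $[p_j^-,p_j^+]$ are pairwise disjoint. Let $\Pi$ be the convex hull of these *frame points*. For small $\varepsilon$, two facts hold.

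**(F1)** Every hyperplane meeting the interior of $\Pi$ splits some pair $(p_j^-,p_j^+)$.

Otherwise, two of the segments lie weakly on opposite sides of it, and so do their midpoints. The hyperplane then passes within $\varepsilon$ of the origin. It must split the pair $j$ for which its unit normal has $|u_j|\ge d^{-1/2}>2\varepsilon$.

**(F2)** For every configuration, the maximum $E^*$ of $E_z$ over pairs of frame points is at most $4\max_jE_z(p_j^-,p_j^+)$.

To see this, fix $j\ne l$. The frame has an affine dependence within $O(\varepsilon)$ of the vector equal to $1$ at $p_j^\pm$, $-1$ at $p_l^\pm$ and $0$ elsewhere. By (2), for any choice of signs,
$$E_z(p_j^\pm,p_l^\pm)\le E_z(p_j^-,p_j^+)+E_z(p_l^-,p_l^+)+O(\varepsilon)E^*.$$
For small $\varepsilon$ the last term is at most $E^*/2$, and (F2) follows. We fix such a frame.

*Step 2 (The target).* Let $k=m$, and take $B,B'$ to be the closed $\rho$-neighborhoods of $\pm\Sigma$. For an integer $M\ge1$, divide the tube $\{|x_\perp|\le2\}\subset\mathbb R^k$ at $x_1=L,3L,\dots,(2M-1)L$ into parts numbered $0,\dots,M$. On part $i$, put
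$$\hat g(x)=(-1)^i\big(g(x-2iLe_1)+(L-2)e_1\big).$$
By (G3), consecutive formulas agree on their interface, and also on the whole axis between the two copies of $\Sigma\cup(-\Sigma)$. So $\hat g$ is 1-Lipschitz. It contains $M+1$ gadgets, centered at the points $2iLe_1$, of which consecutive ones share an arm. Give the two outer arms lengths in $[\Lambda,\Lambda+L]$, for a constant $\Lambda$ chosen below, and call the union of the gadgets a *strut*. On a strut, $\hat g$ is bounded independently of $M$.

Scale the domain and range by a small factor $\eta$. For each $j$, place one strut in $\mathbb R^d$ with axis $[p_j^-,p_j^+]$, choosing $M$ and the outer arms to match the length. The midpoint of each axis is interior to $\Pi$. So a point of the axis at distance $s$ from its nearer end is at distance at least $cs$ from $\partial\Pi$, for a constant $c>0$. We fix $\Lambda$ so large that all bodies lie in the interior of $\Pi$.

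Let $K\subset\Pi$ be the union of the struts, and let $f$ be the scaled copy of $\hat g$ on each. Its values are $O(\eta)$, whereas distinct struts stay a fixed distance apart. So $f$ is 1-Lipschitz for small $\eta$. We fix such an $\eta$; constants below may depend on this target.

*Step 3 (Linear bounds).* Let $z$ be admissible with all $\lambda_i\le\tau$. By (5), the unit tangent of $z$ along the axis of a gadget is $Ue_1\pm We_1$, where $|We_1|\le\sqrt\tau$. Consecutive gadgets share an arm, so the tangent varies by $O(\sqrt\tau)$ along a whole strut. Hence $E_z(p_j^-,p_j^+)=O(\tau)$, and $E^*=O(\tau)$ by (F2).

A point $x$ in a body is a convex combination $\sum\mu_pp$ of the frame points with all $\mu_p>0$. By (2), $2\sum\mu_pE_z(x,p)\le E^*$. Therefore
$$E_z(x,p)=O(\tau)\quad\text{for every frame point }p. \tag{10}$$

*Step 4 (Passing to a limit).* Suppose the hypothesis of Lemma 11 fails for a sequence $\tau_n\downarrow0$. After taking a subsequence, it fails for one fixed gadget $G_i$, with configurations $z_n\to z$ and hyperplanes $H_n\to H$. Each $H_n$ contains $z_n(G_i)$ and splits no tight pair. In the representation (5) on $G_i$, we may also assume $W_n/\sqrt{\tau_n}\to Y$. The $m$ columns of $Y$ are orthonormal and parallel to $H$. By Step 3 and (I1), $z$ is the restriction of an affine isometry $T:\mathbb R^d\to\mathbb R^{d+m}$.

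Let $\xi\in\mathbb R^m$. By Lemma 9(c), there is a fixed affine dependence $(c_x)$ in the body of $G_i$ with $\sum c_xz_n(x)=W_n\xi$ for all $n$. For frame points $p,p'$, (10) gives
$$\langle W_n\xi,\ z_n(p)-z_n(p')\rangle=\tfrac12\sum_xc_x\big(E_{z_n}(x,p)-E_{z_n}(x,p')\big)=O(\tau_n).$$
Dividing by $\sqrt{\tau_n}$ shows that the columns of $Y$ are orthogonal to $T(\mathbb R^d)$. They therefore span its orthogonal complement in $\mathbb R^{d+m}$.

It follows that $T^{-1}(H)$ is a hyperplane of $\mathbb R^d$. It contains $a_i$, which is interior to $\Pi$, so by (F1) it splits the ends of a strut. The axes of consecutive gadgets overlap, so some gadget has points strictly on both sides of it. By Lemma 10, it splits a tight pair. Then $H_n$ splits the same pair at $z_n$ for large $n$, a contradiction. ∎
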